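# THE CRITICAL DETECTION EFFICIENCY FOR BELL TESTS WITH NOISY HOMODYNE DATA

Claude

*Autonomous unpublished manuscript*

We determine when homodyne data collected at separated stations can be incompatible with every local hidden variable model. Losses add independent Gaussian noise to each observation, and it is known that such a model exists whenever the detection efficiency $\eta$ is at most $1/2$. We prove that this bound is exact when each station may receive several pulses. For every $\eta>1/2$ we construct states on which two stations, using two phases and no feed-forward, come arbitrarily close to the maximal quantum value $2\sqrt2$ of the CHSH expression. If a phase may depend on earlier observations at the same station, every finite-dimensional quantum correlation can be approximated.

For one pulse per station, we find the exact threshold when a beam is divided equally among $N$ stations measuring position or momentum, with equally position-squeezed vacua in the other ports. For $N=2$ it is $2/3$ without squeezing and tends to $2-\sqrt2\approx0.586$ with strong squeezing. The states are not claimed to be experimentally feasible.

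**1. Introduction.** Bell [2] discovered in 1964 that measurements on separated quantum systems can give results which no shared random variable explains. Homodyne detection has long been a candidate for observing this effect with light [11, 23], and its main imperfection is the loss of photons.

Butucea, Guţă and Artiles [4] studied the statistical model for such a detector. The observations are noisy projections of the Wigner function, which acts as a joint density of two quadratures but may be negative. They obtained the sharp minimax risk for estimating it over classes of very smooth functions. Their results hold for all efficiencies $0<\eta<1$, and nothing in them changes at $\eta=1/2$. That value had been debated as a barrier to loss compensation [7, 18], but it does not prevent estimation of the density matrix either [1].

A negative value obtained by deconvolution is only as reliable as the calibration of the efficiency and the phases. This paper asks the question which remains when calibration is not trusted: *for which $\eta$ can the noisy data themselves rule out a classical joint distribution?*

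For $\eta\le1/2$ they cannot, because the noise smooths the Wigner function into a probability density [20]. For $\eta=1$ the Clauser–Horne–Shimony–Holt (CHSH) inequality can be violated almost maximally [23]. Between these values, the moment inequalities of [5] need $\eta>0.81$. The functional inequalities of He et al. [17] lower this to $0.69$ as the number of stations tends to infinity. For two stations with one pulse each, Oudot et al. [21] reach about $0.77$ by numerical optimization. Lattice states have recently been studied for the same purpose [25]. The lattice codes of [13, 16] are known to correct Gaussian displacements of variance below $1/e$, which corresponds to $\eta>e/(e+2)\approx0.576$.

Two general theorems are also relevant. Incompatible binary measurements violate the CHSH inequality if the second station may use arbitrary measurements [24]. Incompatible qubit measurements violate some Bell inequality for an unspecified number of stations [22]. Neither decides what two noisy homodyne detectors can do.

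We show that the critical efficiency is exactly $1/2$, already for two stations, when the number of pulses is not restricted. Above it, a suitable encoding removes the effect of the noise to any prescribed accuracy. The construction exploits the ill-posedness of the deconvolution in [4]. Seen through noise on a bounded interval, a superposition of $2,6,10,\dots$ photons can imitate the vacuum in position and its negative in momentum.

Section 2 describes the experiment. Section 3 contains the results: an encoding of ideal qubit measurements (Theorem 1), the threshold (Theorem 2), and the case of one pulse per station (Theorem 3). Section 4 discusses their limitations. Section 5 proves the upper bounds on the critical efficiency, and Section 6 proves the lower bounds.

**2. Physical background.**

2.1. *Noisy homodyne detection.* We use the conventions of [4]. A pulse has Hilbert space $\mathbb L_2(\mathbb R)$, with the Hermite functions $\psi_0,\psi_1,\dots$ as photon number basis. Define $U_\phi\psi_j=e^{-ij\phi}\psi_j$, so that $U_{\pi/2}$ is the Fourier transform. The quadratures are
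$$\mathbf X_\phi=\mathbf Q\cos\phi+\mathbf P\sin\phi=U_\phi^*\mathbf QU_\phi .$$
They have variance $1/2$ in the vacuum $\psi_0$. The Wigner function $W_\rho$ has Fourier transform $\widetilde W_\rho(x,y)=\operatorname{Tr}(\rho\, e^{ix\mathbf Q+iy\mathbf P})$, and
$$\operatorname{Tr}(\rho\rho')=2\pi\int W_\rho W_{\rho'}. \tag{1}$$

After division by $\sqrt\eta$, a detector of efficiency $\eta$ set to the phase $\phi$ returns
$$Y=X+\sqrt g\,\xi,\qquad g=\frac{1-\eta}{2\eta}. \tag{2}$$
Here $X$ is the result of measuring $\mathbf X_\phi$, and $\xi$ is an independent standard Gaussian variable. Note that $\eta>1/2$ means $g<1/2$. The event $|Y|\le R$ is represented by the operator $\alpha_g(\mathbf X_\phi)$, where
$$\alpha_g(x)=\mathbb P(|x+\sqrt g\,\xi|\le R).$$

2.2. *Several stations and local models.* A source sends a finite number of pulses to each of $N$ stations, in an arbitrary joint state. Station $j$ is given a setting $s_j$. It measures each of its pulses once according to (2), and reports a function $a_j$ of its setting and its observations. Settings and reports range over finite sets.

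The phases at station $j$ depend on $s_j$. If they may also depend on that station's earlier observations, we speak of *feed-forward*. The stations have no other optical equipment.

The resulting family of distributions $p(a|s)$ is *local* if
$$p(a|s)=\int\prod_{j=1}^Np_j(a_j|s_j,\lambda)\,\mu(d\lambda)$$
for some probability measure $\mu$ and Markov kernels $p_j$. A state with a nonnegative Wigner function gives local data, whatever the actual phases and efficiencies: take for $\lambda$ a point drawn from that function.

We call $p$ a *finite-dimensional quantum correlation* if
$$p(a|s)=\operatorname{Tr}\Big(\rho\bigotimes_jM^j_{a_j|s_j}\Big)$$
for a state $\rho$ on a product of finite-dimensional spaces and positive operators satisfying $\sum_aM^j_{a|s}=\mathbf 1$.

For two stations with settings in $\{0,1\}$ and reports in $\{-1,1\}$, the CHSH expression is
$$S=\sum_{s_1,s_2}(-1)^{s_1s_2}\,\mathbb E[a_1a_2\mid s_1,s_2].$$
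It is at most $2$ for local families and at most $2\sqrt2$ in quantum mechanics.

**3. Statistical procedure and results.**

3.1. *Ideal measurements from noisy data.* Given observations $Y_1,\dots,Y_k$ on $k$ pulses, we use the statistic
$$a=\begin{cases}+1&\text{if }\min_\ell|Y_\ell|>R,\\-1&\text{otherwise.}\end{cases} \tag{3}$$
Let $\mathbf O_0$ be the operator giving its expectation when all the phases are $0$, and $\mathbf O_1$ the operator when all are $\pi/2$. Write $\mathsf Z,\mathsf X$ for the usual Pauli matrices.

THEOREM 1. *Let $1/2<\eta<1$. There is a constant $C$ such that, for every $0<\varepsilon<1/2$, there exist $k\le\varepsilon^{-C}$, $R>0$ and an isometry $V:\mathbb C^2\to\mathbb L_2(\mathbb R)^{\otimes k}$ with*
$$\|V^*\mathbf O_0V-\mathsf Z\|\le\varepsilon,\qquad \|V^*\mathbf O_1V-\mathsf X\|\le\varepsilon. \tag{4}$$
*On the range of $V$, each pulse has at most $C\log(1/\varepsilon)$ photons.*

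*Moreover, let $0\le\Delta<\pi/4$ satisfy $\sin^2\Delta<\eta-1/2$. With $C=C(\eta,\Delta)$, one choice of $k,R,V$ satisfies (4) whenever each pulse is measured with its own efficiency in $[\eta,1]$ and its own phase error in $[-\Delta,\Delta]$.*

3.2. *The critical efficiency.* Part (i) of the next theorem is essentially known [20], and is included to complete the dichotomy.

THEOREM 2. *Consider the experiments of Section 2.2, with $0<\eta<1$ and any finite number of pulses per station.*

(i) *If $\eta\le1/2$, the data are local for every state and every number of stations, even with feed-forward.*

(ii) *If $\eta>1/2$, then for every $\varepsilon>0$ there is a state on which two stations obtain $S\ge2\sqrt2-\varepsilon$. Each station measures all its pulses at the phase $s_j\pi/2$ and reports (3).*

(iii) *If $\eta>1/2$, every finite-dimensional quantum correlation, for any number of stations, is a limit of families obtained with the phases $0$ and $\pi/2$ and feed-forward.*

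This gives a test which needs no calibration. Repeat the experiment in (ii) $n$ times with independent uniform settings. The null hypothesis is that each run is local conditionally on the past. In particular, it covers independent preparations of any state with a nonnegative Wigner function.

COROLLARY 1. *Reject the null hypothesis if $a_1a_2=(-1)^{s_1s_2}$ in more than $4n/5$ runs. This test has level at most $e^{-n/200}$. For every $\eta>1/2$ there is a state, with finitely many pulses per station, against which its power is at least $1-e^{-n/200}$.*

PROOF. The probability of the event is $1/2+S/8$. Under the null hypothesis it is at most $0.75$, conditionally on the past. Theorem 2(ii) provides a state for which it is at least $0.85$. The Azuma–Hoeffding inequality, used as in [12], bounds both errors by $\exp(-2n\cdot0.05^2)$. □

For a violation of fixed size, the number of pulses must grow as $\eta$ decreases to $1/2$.

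PROPOSITION 1. *If $1/2<\eta<1$ and one of two stations receives $k$ pulses, then $S\le2(\eta/(1-\eta))^k$, with or without feed-forward.*

3.3. *One pulse per station.* Let $N\ge2$ and $\omega=N^{-1/2}(1,\dots,1)$. We consider a real interferometer which divides an input beam equally among $N$ stations. Thus the mode with quadratures $\sum_j\omega_j\mathbf Q_j$ and $\sum_j\omega_j\mathbf P_j$ is in an arbitrary state $\rho$.

The $N-1$ orthogonal modes are in independent squeezed vacua, with position variance $v\in(0,1/2]$ and momentum variance $1/(4v)$. The value $v=1/2$ gives the ordinary vacuum. Each station chooses between the phases $0$ and $\pi/2$.

THEOREM 3. *Let $0<\eta<1$. In this experiment, some input state and some choice of reports give nonlocal data if and only if*
$$4g(Ng+v)<N-1. \tag{5}$$
*When (5) holds, the reports $I(|Y_j|\le R)$ suffice.*

For $v=1/2$, condition (5) reads $\eta>N/(2N-1)$. This is also the threshold found for ordinary click detectors by Eberhard [8] when $N=2$, and by Larsson and Semitecolos [19] for general $N$.

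Squeezing at the source lowers it. Condition (5) holds for some $v>0$ exactly when
$$\eta>\frac1{1+\sqrt{1-1/N}}=\frac12+\frac1{8N}+O(N^{-2}).$$
The bound is $2-\sqrt2\approx0.586$ for two stations and $3-\sqrt6\approx0.551$ for three. Thus two detectors, with one pulse each, already go below the limit $0.69$ obtained in [17] for infinitely many.

**4. Practical considerations.** The encoding has a simple form. Let $\chi$ be a combination of $\psi_2,\psi_6,\psi_{10},\dots$ approximating $\psi_0$ in a Gaussian-weighted norm. The range of $V$ is spanned by
$$(\chi+\psi_0)^{\otimes k}\quad\text{and}\quad(\chi-\psi_0)^{\otimes k},$$
with $k$ of order $\|\chi\|^2$.

We have not estimated the exponent $C$ in Theorem 1, and we expect $\|\chi\|$ to be extremely large near $\eta=1/2$. Likewise, the violation in Theorem 3 involves very rare events. These results locate a limit of principle and are not an experimental proposal.

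Two questions are left open. We do not know whether Theorem 2(iii) holds without feed-forward. For two stations with one pulse each and an arbitrary joint state, we know only that the threshold lies in $[1/2,\,2-\sqrt2]$.

**5. Proofs of upper bounds.** For $\tau>0$ and a positive operator $\mathbf A$, put
$$\|\psi\|_\tau^2=\int|\psi(x)|^2e^{-x^2/(2\tau)}dx,\qquad \|\psi\|_{\mathbf A}^2=\langle\psi,\mathbf A\psi\rangle .$$
Both are squares of seminorms. For $\tau>g$ we have
$$\alpha_g(x)\le\exp\Big(-\frac{(|x|-R)_+^2}{2g}\Big)\le\exp\Big(\frac{R^2}{2(\tau-g)}\Big)e^{-x^2/(2\tau)}. \tag{6}$$
The second step uses $x^2/\tau\le(|x|-R)_+^2/g+R^2/(\tau-g)$, which follows from the Cauchy–Schwarz inequality. The right-hand side also bounds $\alpha_{g'}$ for $0\le g'\le g$.

5.1. *Imitating the vacuum.* The next lemma is a quantitative dual form of Hardy's uncertainty principle [14]. We derive it from Runge's theorem: a function holomorphic near a compact subset of $\mathbb C$ with connected complement is a uniform limit of polynomials on that set.

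LEMMA 1. *Let $0\le\Delta<\pi/4$ and $\tau>0$ satisfy $4\tau/(1+2\tau)<\cos2\Delta$. There is a constant $C$ such that, for every $0<\delta<1/2$, some linear combination $\chi$ of the $\psi_j$ with $j\equiv2\pmod4$ and $j\le C\log(1/\delta)$ satisfies*
$$\sup_{|\phi|\le\Delta}\|U_\phi(\chi-\psi_0)\|_\tau\le\delta,\qquad\|\chi\|\le\delta^{-C}.$$
*In particular, $\chi\perp\psi_0$ and $U_{\pi/2}\chi=-\chi$.*

For $\Delta=0$ the hypothesis is simply $\tau<1/2$.

PROOF. Fix $r$ with $4\tau/(1+2\tau)<r<\cos2\Delta$. The explicit formula for the Hermite polynomials gives
$$h_j(x):=\psi_0(x)\frac{H_{2j}(x)}{H_{2j}(0)}=\psi_0(x)\sum_{i=0}^j\binom ji\frac{(-x^2)^i}{i!\,b_i},\qquad b_i=4^{-i}\binom{2i}i .$$
Here $1/(2i+1)\le b_i\le1$. The function $h_j$ is a multiple of $\psi_{2j}$, and $\|h_j\|^2=1/b_j\le2j+1$.

To a polynomial $f(z)=\sum_jf_jz^j$ associate $\Psi_f=\sum_jf_jh_j$. Then $\Psi_1=\psi_0$, and $U_\phi\Psi_f$ is associated with the polynomial $f(e^{-2i\phi}z)$. Exchanging the sums gives
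$$\Psi_f(x)=\psi_0(x)\sum_{i\ge0}\frac{f^{(i)}(1)}{i!}\,\frac{(-x^2)^i}{i!\,b_i}.$$
By Cauchy's estimates,
$$|\Psi_f(x)|\le\psi_0(x)\,(1+2x^2/r)\,e^{x^2/r}\sup_{|z-1|\le r}|f(z)| .$$
Our choice of $r$ ensures that $2/r-1<1/(2\tau)$. Hence
$$\|\Psi_f\|_\tau\le C_1\sup_{|z-1|\le r}|f(z)|. \tag{7}$$

Since $r<\cos2\Delta$, the discs of radius $r$ centered at $e^{2i\phi}$, $|\phi|\le\Delta$, all lie in one closed disc $K$ inside the open right half-plane. Apply Runge's theorem to the function equal to $1$ near $K$ and to $-1$ near $-K$, and take the odd part of the approximant. This gives an odd polynomial $q$ with $|q-1|\le1/5$ on $K$. Put
$$F_m=q\sum_{i=0}^{m-1}b_i(1-q^2)^i .$$
On $K$ we have $|1-q^2|\le1/2$ and $\operatorname{Re}q>0$. As $\sum_ib_it^i=(1-t)^{-1/2}$, it follows that $|F_m-1|\le3\cdot2^{-m}$ on $K$.

The polynomial $F_m$ is odd, has degree at most $C_2m$, and is bounded by $C_3^m$ on the unit circle. Thus $\chi=\Psi_{F_m}$ contains only photon numbers congruent to $2$ modulo $4$ and at most $2C_2m$. By Parseval's identity, $\|\chi\|^2\le(2C_2m+1)C_3^{2m}$. By (7),
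$$\|U_\phi(\chi-\psi_0)\|_\tau\le3C_12^{-m}\qquad\text{for }|\phi|\le\Delta.$$
It remains to take $m$ of order $\log(1/\delta)$. □

5.2. *Construction of the encoding.* We build two nearly parallel states. One almost never gives $|Y|\le R$ at phase $0$, and the other almost never does so at phase $\pi/2$. We then take tensor powers. The readout resembles Kennedy's nulling receiver in optical communication, where one of two signals produces no click.

PROOF OF THEOREM 1. It suffices to prove the second assertion, which includes $\Delta=0$. Since
$$\frac{4g}{1+2g}=2(1-\eta)<\cos2\Delta,$$
we can fix $\tau>g$ satisfying the hypothesis of Lemma 1. Let $0<\kappa\le1/10$ be small, and set
$$R^2=2\log(1/\kappa),\qquad\delta=\kappa^{1+1/(2(\tau-g))}.$$
Take $\chi$ from Lemma 1. The constants in $O(\cdot)$ below are absolute.

*One pulse.* Let $\mathbf A=\alpha_{g'}(\mathbf X_\phi)$, with $g'\le g$ and $|\phi|\le\Delta$. Then
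$$\|\chi-\psi_0\|_{\mathbf A}\le\kappa,\qquad\|\psi_0\|^2_{\mathbf 1-\mathbf A}\le e^{-R^2/2}=\kappa. \tag{8}$$
The first bound follows from (6). The second holds because, in the vacuum, $Y$ is a centered Gaussian variable of variance $1/2+g'<1$.

Define unit vectors $u_\pm$ and a number $t$ by
$$u_\pm=\frac{\chi\pm\psi_0}{\sqrt{\|\chi\|^2+1}},\qquad t=\frac4{\|\chi\|^2+1}.$$
From (8) we get $\|\chi+\psi_0\|_{\mathbf A}\ge2\|\psi_0\|_{\mathbf A}-\kappa\ge2(1-2\kappa)$. Therefore
$$\langle u_+,u_-\rangle=1-\frac t2,\qquad\|u_-\|_{\mathbf A}^2\le\frac{\kappa^2t}4,\qquad\|u_+\|_{\mathbf A}^2\ge(1-4\kappa)t. \tag{9}$$

The number $t$ is small. Indeed, writing $\mathbf 1=\mathbf A+(\mathbf 1-\mathbf A)$ and applying the Cauchy–Schwarz inequality to each part gives
$$1=\langle\psi_0,\psi_0-\chi\rangle\le\kappa+\sqrt\kappa\,\sqrt{\|\chi\|^2+1}.$$
Hence $t\le4\kappa/(1-\kappa)^2\le5\kappa$.

*Many pulses.* Let $k=\lceil(\log2)/t\rceil$, so that $kt=\log2+O(\kappa)$. By (9),
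$$\langle u_+^{\otimes k},u_-^{\otimes k}\rangle=(1-t/2)^k=2^{-1/2}+O(\kappa).$$
There are therefore orthonormal vectors $e_0,e_1$ such that
$$u_-^{\otimes k}=e_0,\qquad u_+^{\otimes k}=\cos\theta\,e_0+\sin\theta\,e_1,\qquad\theta=\pi/4+O(\kappa).$$
Let $V$ map the standard basis of $\mathbb C^2$ to $e_0,e_1$.

At the nominal phase $0$, the event $a=-1$ is represented by
$$\mathbf D=\mathbf 1-\bigotimes_{\ell=1}^k(\mathbf 1-\mathbf A_\ell),$$
where each $\mathbf A_\ell$ satisfies (9). Consequently,
$$\|e_0\|_{\mathbf D}^2\le k\kappa^2t/4=O(\kappa^2),\qquad\|u_+^{\otimes k}\|_{\mathbf D}^2\ge1-e^{-(1-4\kappa)kt}\ge\tfrac12-O(\kappa).$$
The triangle inequality gives $\sin\theta\,\|e_1\|_{\mathbf D}\ge2^{-1/2}-O(\kappa)$. Since $\mathbf D\le\mathbf 1$, we obtain $\langle e_1,\mathbf De_1\rangle=1-O(\kappa)$. Also, $|\langle e_0,\mathbf De_1\rangle|\le\|e_0\|_{\mathbf D}=O(\kappa)$.

Thus the compression of $\mathbf 1-\mathbf D$ to the range of $V$ is within $O(\kappa)$ of the projection onto $u_-^{\otimes k}$. As $\mathbf O_0=\mathbf 1-2\mathbf D$, this says that $V^*\mathbf O_0V=\mathsf Z+O(\kappa)$.

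Changing the nominal phase to $\pi/2$ conjugates each $\mathbf A_\ell$ by $U_{\pi/2}$, and $U_{\pi/2}u_\pm=-u_\mp$. The same argument therefore applies with $u_+$ and $u_-$ exchanged. The event $a=+1$ now compresses, within $O(\kappa)$, to the projection onto $u_+^{\otimes k}=(e_0+e_1)/\sqrt2+O(\kappa)$. Hence $V^*\mathbf O_1V=\mathsf X+O(\kappa)$.

Take $\kappa$ to be a small absolute multiple of $\varepsilon$. The bounds on $k$ and on the photon number follow from Lemma 1. □

PROOF OF THEOREM 2(ii). The matrix
$$\mathsf Z\otimes\mathsf Z+\mathsf Z\otimes\mathsf X+\mathsf X\otimes\mathsf Z-\mathsf X\otimes\mathsf X$$
has a unit eigenvector $\Omega$ with eigenvalue $2\sqrt2$. Apply Theorem 1 with $\varepsilon/8$, and let the source prepare $(V\otimes V)\Omega$. Each of the four terms of $S$ differs from its ideal value by at most $\varepsilon/4$. □

5.3. *Arbitrary measurements.* The next lemma is a form of measurement-based computation, and its argument is essentially Fowler's [10]. We use the fact that the Hadamard gate, the controlled-NOT gate and $\mathsf T=\operatorname{diag}(1,e^{i\pi/4})$ generate a dense subgroup of the unitary group on any number of qubits, up to a global phase [3].

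LEMMA 2. *Let $(M_{a|s})$ be a finite family of measurements on $\mathbb C^d$ with finitely many outcomes, and let $\varepsilon>0$. There is an isometry $J:\mathbb C^d\to(\mathbb C^2)^{\otimes L}$, not depending on $s$, with the following property. For each $s$, some adaptive procedure which measures each qubit once, in $\mathsf Z$ or $\mathsf X$, has outcome operators $M'_{a|s}$ satisfying $\|J^*M'_{a|s}J-M_{a|s}\|\le\varepsilon$.*

PROOF. Embed $\mathbb C^d$ in a register of qubits, and add registers for $s$ and $a$. There is a unitary $\mathsf U$ with
$$\mathsf U(\psi\otimes|s\rangle\otimes|0\rangle)=\sum_aM_{a|s}^{1/2}\psi\otimes|s\rangle\otimes|a\rangle .$$
At the cost of an error $\varepsilon$ in the outcome operators, we may assume that $\mathsf U$ is a circuit made of the three gates above.

Define $J\psi$ by running this circuit on $\psi\otimes|0\rangle\otimes|0\rangle$, with one addition. After each $\mathsf T$ gate, apply to the same qubit the isometry
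$$w\mapsto\big(w\otimes|0\rangle+i\mathsf Zw\otimes|1\rangle\big)/\sqrt2 .$$
This creates an auxiliary qubit on which no later gate acts. Measuring it in $\mathsf Z$ applies $\mathbf 1$ or $\mathsf Z$ to the original qubit. Measuring it in $\mathsf X$ applies $\mathsf T^{2}$ or $\mathsf T^{-2}$. In each case this holds up to a scalar of modulus $2^{-1/2}$, and the outcome tells us which operator was applied.

We measure the auxiliary qubits in their order of creation. These measurements commute with the later gates, so we may analyze each as if it took place immediately. We claim that, at every stage, the state is proportional to $\mathsf F\Omega$. Here $\Omega$ is the state which the original circuit would have reached from $\psi\otimes|s\rangle\otimes|0\rangle$, and $\mathsf F$ is a product of Pauli matrices determined by $s$ and the outcomes so far.

Initially, $\mathsf F$ flips the nonzero bits of $s$. Hadamard and controlled-NOT gates conjugate $\mathsf F$ into another product of Pauli matrices. At a $\mathsf T$ gate there are two cases.

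If $\mathsf F$ is diagonal on that qubit, it commutes with $\mathsf T$, and we measure the auxiliary qubit in $\mathsf Z$. Otherwise $\mathsf T\mathsf F\propto\mathsf F\mathsf T^{-1}$, and we measure it in $\mathsf X$. This produces $\mathsf F\mathsf T$ or $\mathsf F\mathsf T^{-3}=\mathsf F\mathsf Z\mathsf T$. The claim is preserved in both cases.

Finally, measure the remaining qubits in $\mathsf Z$, undo the bit flips contained in $\mathsf F$, and read $a$. □

PROOF OF THEOREM 2(iii). Apply Lemma 2 at each station. Encode each of its $L$ qubits by the isometry $V$ of Theorem 1, with accuracy $\varepsilon'$. The source prepares the image of the given state under these isometries. The station replaces each $\mathsf Z$ or $\mathsf X$ measurement by the statistic (3) on the corresponding block of pulses.

For a fixed setting and a fixed string of $L$ outcomes, the outcome operator is a tensor product over the blocks. By (4), its compression differs from the ideal one by at most $L\varepsilon'$. The total additional error at the station is thus at most $2^LL\varepsilon'$. Let $\varepsilon'\to0$ and then $\varepsilon\to0$. □

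5.4. *Sufficiency of (5).* For $x_j,y_j\in\{0,1\}$ we have
$$\prod_jx_j\le\prod_jy_j+\sum_j(1-y_j)\prod_{i\ne j}x_i .$$
Indeed, if all the $x_j$ equal $1$, then either all the $y_j$ equal $1$ or one of them vanishes. This is the inequality behind L. Hardy's paradox [15] and its extension to $N$ stations [6]. For $N=2$ it is equivalent to the CHSH inequality.

Put $\mathbf A_j=\alpha_g(\mathbf Q_j)$ and $\mathbf B_j=\alpha_g(\mathbf P_j)$, and define
$$\mathbf G_j=\prod_{i\ne j}\mathbf A_i,\qquad\mathbf E_0=\prod_i\mathbf A_i,\qquad\mathbf E_j=(\mathbf 1-\mathbf B_j)\mathbf G_j,\qquad\mathbf E_*=\prod_i\mathbf B_i .$$
If a nonzero vector $\Psi$ gives local data after normalization, then
$$\|\Psi\|_{\mathbf E_0}^2\le\|\Psi\|_{\mathbf E_*}^2+\sum_{j=1}^N\|\Psi\|_{\mathbf E_j}^2. \tag{10}$$

Let $\mathcal I$ be the isometry taking the input vector to the state of the $N$ pulses. When all the phases are $\pi/2$, the statistic $\omega\cdot Y$ is the input momentum plus independent Gaussian noise of variance $g$.

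Now suppose that the stations $i\ne j$ use the phase $0$. Take $c_i=\sqrt N/(N-1)$ for $i\ne j$, and $c_j=0$. Then $c\cdot\omega=1$, $|c|^2=N/(N-1)$ and $|c-\omega|^2=1/(N-1)$. Hence $c\cdot Y$ is the input position plus independent Gaussian noise of variance
$$g_1=\frac{Ng+v}{N-1}. \tag{11}$$

Condition (5) says that $gg_1<1/4$. Choose $\tau_1>g_1$ and $\tau_2>g$ with $\tau:=\sqrt{\tau_1\tau_2}<1/2$. Each of the two statistics is at most $\sqrt NR$ in absolute value when the observations entering it lie in $[-R,R]$. By (6), there is therefore a constant $C_R$ such that, for all $\psi$,
$$\|\mathcal I\psi\|_{\mathbf G_j}\le C_R\|\psi\|_{\tau_1},\qquad\|\mathcal I\psi\|_{\mathbf E_*}\le C_R\|U_{\pi/2}\psi\|_{\tau_2}. \tag{12}$$

Let $D\psi(x)=\lambda^{-1/2}\psi(x/\lambda)$, where $\lambda^2=\tau_1/\tau=\tau/\tau_2$. Then
$$\|D\psi\|_{\tau_1}=\|\psi\|_\tau,\qquad\|U_{\pi/2}D\psi\|_{\tau_2}=\|U_{\pi/2}\psi\|_\tau .$$
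Put $w_0=D\psi_0$. Given $\kappa>0$, first choose $R$ so large that $\|\mathcal Iw_0\|_{\mathbf E_0}\ge1-\kappa$ and $\|\mathcal Iw_0\|_{\mathbf E_j}\le\kappa$ for $1\le j\le N$.

Next apply Lemma 1 with $\Delta=0$ and $\delta\le\kappa/C_R$, and set $w=D(\psi_0+\chi)/2$. Since $U_{\pi/2}(\psi_0+\chi)=\psi_0-\chi$, the bounds (12) give
$$\|\mathcal I(w-w_0)\|_{\mathbf G_j}\le\kappa,\qquad\|\mathcal Iw\|_{\mathbf E_*}\le\kappa .$$
Both $\mathbf E_0$ and $\mathbf E_j$ are bounded above by $\mathbf G_j$. For $\Psi=\mathcal Iw$, the left-hand side of (10) is thus at least $(1-2\kappa)^2$, while the right-hand side is at most $(4N+1)\kappa^2$. The inequality fails for small $\kappa$. □

**6. Proof of lower bounds.**

6.1. *Proofs of Theorem 2(i) and Proposition 1.* Consider the trace-class operator
$$\Gamma=2\eta\sum_{j\ge0}(1-2\eta)^j\,|\psi_j\rangle\langle\psi_j| .$$
By Mehler's formula ([4], equation (27)), all its quadrature densities are centered Gaussians of variance $g$. Its Wigner function is therefore the centered Gaussian density with covariance $gI$.

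Let $\Gamma_z$ be its displacement to $z\in\mathbb R^2$, and set $G(dz)=\Gamma_z\,dz/(2\pi)$. By (1), the measure $\operatorname{Tr}(\rho\,G(dz))$ has density $W_\rho*W_\Gamma$. So, for every $\phi$, the image of $G$ under $z\mapsto z_1\cos\phi+z_2\sin\phi$ is the measurement (2).

It follows that the report of a station with $k$ pulses is represented by the image of $G^{\otimes k}$ under a function of the $k$ points and the setting. This remains true with feed-forward. To see it, express the $\ell$th point in coordinates parallel and orthogonal to the direction $\phi_\ell$, which depends only on the earlier parallel coordinates. This change of variables preserves Lebesgue measure. Integrating out the orthogonal coordinates gives the tensor product of the operator densities of (2).

If $\eta\le1/2$, then $\Gamma\ge0$ and $G$ is a measurement. The outcomes of $G$ on all the pulses form a variable $\lambda$ whose law does not depend on the settings. This proves Theorem 2(i).

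If $\eta>1/2$, split $\Gamma^{\otimes k}$ into its positive and negative parts. This writes $G^{\otimes k}$ as a difference of two positive operator measures, whose total masses add up to
$$(\operatorname{Tr}|\Gamma|)^k\,\mathbf 1=\Big(\frac\eta{1-\eta}\Big)^k\mathbf 1 .$$
Let $f_0,f_1$, with values $\pm1$, be the reports of the station as functions of $z\in\mathbb R^{2k}$. Let $\mathbf O'_0,\mathbf O'_1$ be the observables of the other station. Then $S$ is the expectation of
$$\int G^{\otimes k}(dz)\otimes\big[(f_0+f_1)(z)\,\mathbf O'_0+(f_0-f_1)(z)\,\mathbf O'_1\big].$$
The bracket has norm at most $2$, which proves Proposition 1. □

6.2. *Necessity of (5).* Suppose that $gg_1\ge1/4$, with $g_1$ as in (11). For $b,c\in\mathbb R^N$ put
$$q_v(b)=g|b|^2+v\big(|b|^2-(b\cdot\omega)^2\big),$$
$$\Lambda(b,c)=\widetilde W_\rho(b\cdot\omega,\,c\cdot\omega)\exp\Big(-\frac{q_v(b)+q_{1/(4v)}(c)}2\Big).$$
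For any choice of phases, the characteristic function of the observations is a restriction of $\Lambda$. One sets $c_j=0$ at the stations using the phase $0$, and $b_j=0$ at the others.

We always have $q_{1/(4v)}(b)\ge q_v(b)\ge g(b\cdot\omega)^2$. If $b_N=0$, then $|b|^2\ge N(b\cdot\omega)^2/(N-1)$, and so $q_v(b)\ge g_1(b\cdot\omega)^2$. On the subspace $b_N=0$, the function $\Lambda$ is therefore the product of a Gaussian characteristic function and
$$\widetilde W_\rho(x,y)\,e^{-(g_1x^2+gy^2)/2},\qquad x=b\cdot\omega,\quad y=c\cdot\omega. \tag{13}$$
Since $gg_1\ge1/4$, the Gaussian density with variances $g_1$ and $g$ is the Wigner function of a state. By (1), its convolution with $W_\rho$ is nonnegative. Hence (13) is the characteristic function of a probability measure.

The same argument applies on the subspace $c_N=0$, with $g$ and $g_1$ exchanged. We obtain two probability measures on $\mathbb R^{2N-1}$. Each describes both potential observations at the first $N-1$ stations, together with one of the two at station $N$. They have the same marginal on the first $N-1$ stations.

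As in Fine [9], join them by making the two observations at station $N$ conditionally independent given the others. The result is a joint law of all $2N$ potential observations which reproduces the data for every choice of phases. Taking this vector as $\lambda$ shows that the data are local, and completes the proof of Theorem 3. □
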